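# Limits to joint continuity of utility when the parameter space is normal

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Callaghan characterised the preference orderings on a countable discrete set of actions, indexed by a normal parameter space, that have a jointly continuous utility representation. He asked whether a "perfectly closed graph" would extend this result to uncountably many actions. We take this axiom to mean that the graph is a closed $G_\delta$ set, and we consider action spaces that are locally compact, second countable and Hausdorff. For complete preorders the axiom is necessary and sufficient. For preorders that may be incomplete, it yields a jointly continuous Richter–Peleg utility when actions are countable. Our main result is that these two extensions cannot be combined. We construct, in ZFC, a normal parameter space over which every uncountable action space of this kind carries preorders with a perfectly closed graph and no separately continuous utility.

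## 1. Introduction

A subset of a topological space is a *zero set* if it is the set on which some continuous real function vanishes. In a normal space, the zero sets are exactly the closed sets that are countable intersections of open sets. This fact turns ordinal information about a pair of actions into a continuous utility difference.

O'Callaghan (2015) uses it to obtain jointly continuous utility for complete preferences when the parameter space is normal and the actions are countable and discrete. The earlier theorems of Hildenbrand (1970), Mas-Colell (1977) and Levin (1983) allow uncountably many actions, and Levin's also allows incomplete preferences, but their parameter spaces are metrizable. Caterino, Ceppitelli and Maccarino (2009) treat certain submetrizable spaces. Minguzzi (2012) weakens the assumptions on actions for a single preorder.

O'Callaghan conjectures that Levin's theorem holds for complete preferences on perfectly normal parameter spaces. He closes by asking for a version on normal spaces, with a strengthened closed graph axiom. We settle both points for Levin's class of action spaces and then find where the extension stops. With the strengthened axiom, Levin's theorem for general preorders holds on all normal parameter spaces if and only if the action space is countable.

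### 1.1. Motivation

The difficulty is visible in very simple preferences.

**Example 1.** A decision maker has a default action $b$ and a compact metrizable menu $K$ of other actions. At parameter $\theta$, the actions in a set $B_\theta\ni b$ are worthless: they are indifferent to $b$. Every other action is strictly better than these, but she cannot rank two distinct worthwhile actions.

Suppose that a utility $U$ for these preferences is continuous in each variable. If all of $K$ is worthwhile at $\theta$, then $U(\cdot,\theta)-U(b,\theta)$ has a positive minimum on $K$. Hence
$$\{\theta: B_\theta\cap K=\emptyset\}=\bigcup_{n\ge1}\ \bigcap_{a\in K}\{\theta: U(a,\theta)-U(b,\theta)\ge 1/n\}.\tag{1}$$
So the parameters at which the whole menu beats the default form a countable union of closed sets.

A perfectly closed graph imposes this kind of condition on comparisons between single actions. The issue is whether it passes to menus. With complete preferences it does, because a compact menu can be judged by its worst element. With a countable compact menu it does for a less obvious reason, which uses normality. We show that it can fail when the menu is the Cantor set.

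### 1.2. Overview

Theorem 1 gives three conditions under each of which preorders with a perfectly closed graph have a jointly continuous utility. Its proof is a reduction to Levin's theorem. The main result is the counterexample of Theorem 2, which is built in three steps.

First, we describe the worthless actions of Example 1 as the infinite branches of a tree. The whole menu is then worthwhile exactly when the tree has no branch.

Second, we adapt the method of Balogh (1996, 2003) to build a normal space that maps onto the space of trees. Any countable family of closed sets in this space can be studied in a countable *tower*, each level of which separates one pair of closed sets.

Third, we show that no tower makes the trees without branches into a countable union of closed sets. Here we use the tagged trees and the retagging argument of Steel (1978).

Section 2 sets out the model and the axioms. Section 3 contains the positive results and Section 4 the counterexample. Section 5 is a closing remark, and the longer proofs are in the appendix.

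## 2. Parameters, actions and axioms

### 2.1. The two spaces

The parameter space $\Theta$ is a nonempty $T_1$ space. It is *normal* if disjoint closed sets have disjoint neighbourhoods. A set is $G_\delta$ if it is a countable intersection of open sets, and $F_\sigma$ if its complement is $G_\delta$. A normal space is *perfectly normal* if every closed set is $G_\delta$.

A space is *countably paracompact* if every countable open cover has a locally finite open refinement. The product of a normal, countably paracompact space with a compact metrizable space is normal (Dowker, 1951). A normal space that is not countably paracompact is called a *Dowker space*. The first ZFC example is due to Rudin (1971).

Throughout, an *action space* $A$ is nonempty, locally compact, second countable and Hausdorff. Such a space is separable and completely metrizable. If it is uncountable, it contains a copy of the Cantor set. We often use the fact that the projection $\Theta\times R\to\Theta$ maps closed sets to closed sets when $R$ is compact.

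### 2.2. Preferences given the parameter

*Preferences* are a family of relations $\precsim_\theta$ on $A$, one for each $\theta\in\Theta$. We write $a\prec_\theta b$ when $a\precsim_\theta b$ holds and $b\precsim_\theta a$ fails. Two actions are *indifferent* if both comparisons hold and *incomparable* if neither does.

**Axiom $\mathcal P$.** Each $\precsim_\theta$ is a preorder, that is, reflexive and transitive.

**Axiom $\mathcal O$.** Each $\precsim_\theta$ is a complete preorder.

Axiom $\mathcal O$ is O'Callaghan's ordering axiom, stated for weak preference.

Following Richter (1966) and Peleg (1970), we call $U:A\times\Theta\to\mathbb R$ a *utility* if
$$a\precsim_\theta b\ \Rightarrow\ U(a,\theta)\le U(b,\theta),\qquad a\prec_\theta b\ \Rightarrow\ U(a,\theta)<U(b,\theta).$$
It is a *representation* if the first implication is an equivalence. Under $\mathcal O$ the two notions coincide. A utility is *separately continuous* if it is continuous in each variable when the other is fixed.

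### 2.3. Perfectly closed graphs

The *graph* of preferences is $G=\{(\theta,a,b):a\precsim_\theta b\}$.

**Axiom $\mathcal{CG}$.** $G$ is closed in $\Theta\times A^2$.

**Axiom $\mathcal{CG}^*$.** $G$ is closed and $G_\delta$ in $\Theta\times A^2$.

The second axiom is our reading of "perfectly closed graph". It agrees with the existing axioms in the following cases.

**Remark 1.** If $A$ is countable and discrete and $\mathcal O$ holds, then $\mathcal{CG}^*$ says that each set $\{\theta:a\prec_\theta b\}$ is open and $F_\sigma$. This is O'Callaghan's perfect pairwise stability.

**Remark 2.** If $\Theta$ is perfectly normal, then $\mathcal{CG}$ and $\mathcal{CG}^*$ are equivalent. Indeed, every open subset of $\Theta\times A^2$ is a countable union of sets $V\times R$ with $V$ open and $R$ compact, and each of these is $F_\sigma$.

## 3. Joint continuity of utility

We rely on the following result (see also Bridges and Mehta, 1995, Chapter 8).

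**Theorem (Levin, 1983).** *Let $A$ be an action space and let the parameter space be metrizable. Preferences that satisfy $\mathcal P$ and $\mathcal{CG}$ have a jointly continuous utility.*

Countability of actions enters through a lemma on projections.

**Lemma 1** (proof in A.1). *Let $\Theta$ be normal and let $R$ be countable, compact and metrizable. The projection to $\Theta$ of a closed $G_\delta$ subset of $\Theta\times R$ is $G_\delta$.*

**Theorem 1.** *Let $A$ be an action space, let $\Theta$ be normal, and let preferences satisfy $\mathcal P$ and $\mathcal{CG}^*$. There is a jointly continuous utility in each of the following cases:*

1. *no $\precsim_\theta$ has an infinite set of pairwise incomparable actions;*
2. *$A$ is countable;*
3. *$\Theta$ is countably paracompact.*

*Proof.* **Step 1.** Let $R',R''\subseteq A$ be nonempty and compact, and put $R=R'\times R''$. Let $D_R$ be the projection of $G\cap(\Theta\times R)$ to $\Theta$. This set is closed. We show that it is $G_\delta$, and hence a zero set.

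Case 2 is Lemma 1. In case 3, $\Theta\times R$ is normal, so $G\cap(\Theta\times R)$ is the zero set of a continuous $f\ge0$. Then $D_R$ is the zero set of the continuous function $\theta\mapsto\min_R f(\theta,\cdot)$.

In case 1, write the complement of $G$ as an increasing union of closed sets $C_n$. Fix $\theta$. Contour sets are closed, so compactness and Zorn's lemma place every element of $R'$ above a minimal element of $R'$. Minimal elements that are not indifferent are incomparable, so they form finitely many indifference classes. The same holds for maximal elements of $R''$.

By transitivity, $\theta\notin D_R$ if and only if there are $m,n$ and actions $a_1,\dots,a_m\in R'$ and $b_1,\dots,b_m\in R''$ such that:

- every $a\in R'$ satisfies $a_i\precsim_\theta a$ for some $i$;
- every $b\in R''$ satisfies $b\precsim_\theta b_j$ for some $j$;
- $(\theta,a_i,b_j)\in C_n$ for all $i,j$.

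For fixed $m$ and $n$, these conditions define a closed subset of $\Theta\times(R')^m\times(R'')^m$. Its projection to $\Theta$ is closed. Thus $\Theta\setminus D_R$ is $F_\sigma$.

**Step 2.** Take a countable base $(O_k)_{k\ge1}$ of $A^2$ consisting of nonempty open rectangles with compact closures $R_k$. Choose a continuous $g_k:A^2\to[0,1]$ that is positive exactly on $O_k$. By Step 1, choose a continuous $f_k:\Theta\to[0,1]$ with zero set $D_{R_k}$. Define the continuous function
$$f(\theta,a,b)=\sum_k2^{-k}f_k(\theta)g_k(a,b).$$
Every term vanishes on $G$. If $(\theta,a,b)\notin G$, then some $k$ has $(a,b)\in O_k$ and $\theta\notin D_{R_k}$, and that term is positive. So $G=f^{-1}(0)$.

**Step 3.** Give $C(A^2)$ the compact-open topology. It is metrizable, the map $\theta\mapsto f_\theta=f(\theta,\cdot,\cdot)$ is continuous, and evaluation $C(A^2)\times A^2\to\mathbb R$ is continuous.

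Use $M=\{f_\theta:\theta\in\Theta\}$ as a new parameter space, and assign to $g\in M$ the preorder $g^{-1}(0)$. These preorders satisfy $\mathcal{CG}$. Levin's theorem gives a jointly continuous utility $u$ on $A\times M$. Put $U(a,\theta)=u(a,f_\theta)$. ∎

Case 1 includes all complete preferences. Conversely, a jointly continuous representation implies $\mathcal O$ and makes $G$ the zero set of $\max\{U(a,\theta)-U(b,\theta),0\}$. Together with Remark 2, this gives the following.

**Corollary 1.** *Let $A$ be an action space and let $\Theta$ be normal. A jointly continuous representation exists exactly when $\mathcal O$ and $\mathcal{CG}^*$ hold. If $\Theta$ is perfectly normal, $\mathcal{CG}^*$ may be replaced by $\mathcal{CG}$.*

The first statement answers O'Callaghan's closing question for these action spaces. The second is his conjecture for Hausdorff $A$. He had already observed that $G$ is a zero set in that case.

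## 4. The limit of the extension

### 4.1. Uncountable actions with incomplete preferences

**Theorem 2.** *There is a normal space $\Theta$ of cardinality $\mathfrak c=2^{\aleph_0}$ with the following property. On every uncountable action space, there are preferences indexed by $\Theta$ that satisfy $\mathcal P$ and $\mathcal{CG}^*$ and have no separately continuous utility.*

No axioms beyond ZFC are used. Theorem 2 and case 2 of Theorem 1 yield a characterisation.

**Corollary 2.** *For an action space $A$, the following are equivalent.*

1. *$A$ is countable.*
2. *On every normal parameter space, $\mathcal P$ and $\mathcal{CG}^*$ imply a jointly continuous utility.*
3. *On every normal parameter space, $\mathcal P$ and $\mathcal{CG}^*$ imply a separately continuous utility.*

One might try to merge cases 1 and 2 of Theorem 1 by asking only that sets of pairwise incomparable actions be countable. This also fails.

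**Proposition 1** (proof in A.2). *Let $A$ be the Cantor set together with one isolated point. The preferences in Theorem 2 can be chosen so that each $\precsim_\theta$ has only countably many indifference classes.*

### 4.2. Trees and towers

Write $\omega=\{0,1,\dots\}$ and $2=\{0,1\}$. A *node* is a finite sequence from $\omega$. Its *children* are its extensions by one term, and the *root* is the empty sequence. A *tree* is a possibly empty set of nodes that is closed under initial segments.

For a tree $t$, let $[t]\subseteq\omega^\omega$ be its set of *branches*, the infinite sequences all of whose initial segments lie in $t$. For a set $S$ of nodes, let $N(S)$ be the set of infinite sequences that extend a member of $S$.

Let $T$ be the set of trees $t$ for which $[t]$ is compact. Give it the topology generated by the sets
$$\{t:\sigma\in t\},\qquad\{t:\sigma\notin t\},\qquad\{t:[t]\subseteq N(S)\},$$
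where $\sigma$ is a node and $S$ is a finite set of nodes. Then $T$ is second countable and has cardinality $\mathfrak c$. Put
$$L=\{t\in T:[t]=\emptyset\}.$$

**Definition 1.** Let $\gamma$ be a countable ordinal. A *tower* consists of subspaces $X_i\subseteq T\times2^i$ for $i\le\gamma$, and disjoint closed subsets $K_i^0,K_i^1$ of $X_i$ for $i<\gamma$, such that:

- $X_0=T$;
- $X_{i+1}=\big((X_i\setminus K_i^1)\times\{0\}\big)\cup\big((X_i\setminus K_i^0)\times\{1\}\big)$;
- for limit $i$, $(t,x)\in X_i$ if and only if $(t,x|k)\in X_k$ for all $k<i$.

Each new coordinate equals $j$ above $K_i^j$ and is unconstrained elsewhere. We write $L_\gamma=\{(t,x)\in X_\gamma:t\in L\}$.

**Lemma 2** (proof in A.3). *There are a normal space $\Theta$ of cardinality $\mathfrak c$ and a continuous map $\pi:\Theta\to T$ with the following property. If $\pi^{-1}(L)$ is $F_\sigma$ in $\Theta$, then $L_\gamma$ is $F_\sigma$ in $X_\gamma$ for some tower.*

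**Lemma 3** (proof in A.4). *There is no tower in which $L_\gamma$ is $F_\sigma$ in $X_\gamma$.*

*Proof of Theorem 2.* Take $\Theta$ and $\pi$ from Lemma 2. By Lemma 3, $\pi^{-1}(L)$ is not $F_\sigma$.

Let $A$ be an uncountable action space. Choose a copy $K\subseteq A$ of $2^\omega$ and an action $b\notin K$. Identify $\omega^\omega$ with a $G_\delta$ subspace of $K$ through
$$(n_0,n_1,\dots)\mapsto0^{n_0}1\,0^{n_1}1\cdots.\tag{2}$$
Put $B_\theta=[\pi(\theta)]\cup\{b\}$ and define, as in Example 1,
$$a\precsim_\theta a'\iff a=a'\ \text{ or }\ a\in B_\theta.$$
These relations are preorders. The diagonal of $A^2$ is a closed $G_\delta$ set, so $\mathcal{CG}^*$ follows once $F=\{(\theta,a):a\in B_\theta\}$ is shown to be closed and $G_\delta$.

Suppose that $a\notin B_\theta$. Choose a neighbourhood $O$ of $a$ whose closure misses the compact set $B_\theta$. By compactness, some finite $S$ satisfies $[\pi(\theta)]\subseteq N(S)$ and $N(S)\cap O=\emptyset$. Then $\{\eta:[\pi(\eta)]\subseteq N(S)\}\times O$ is a neighbourhood of $(\theta,a)$ that misses $F$. Hence $F$ is closed.

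Next, $F$ is the union of $\Theta\times\{b\}$ and
$$\bigcap_m\ \bigcup_{|\sigma|=m}\{\theta:\sigma\in\pi(\theta)\}\times N(\{\sigma\}).$$
The latter set is $G_\delta$ in $\Theta\times\omega^\omega$, which is $G_\delta$ in $\Theta\times A$. Hence $F$ is $G_\delta$.

For any utility $U$, the difference $U(a,\theta)-U(b,\theta)$ is zero when $a\in B_\theta$ and positive otherwise. If $U$ were separately continuous, equation (1) would express $\pi^{-1}(L)$ as an $F_\sigma$ set. This is impossible. ∎

## 5. A final remark

By Theorem 1, a counterexample must have uncountably many actions, an infinite set of pairwise incomparable actions at some parameter, and a Dowker parameter space. In particular, none exists on a compact Hausdorff parameter space such as $\{0,1\}^S$. We do not know whether the space in Theorem 2 can be chosen so that all its subspaces are normal.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

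**Step 1.** *If $Z_0,Z_1,\dots$ is a locally finite sequence of closed $G_\delta$ sets in a normal space $S$, then $S\setminus\bigcup_kZ_k$ is $F_\sigma$.* We include a proof of this elementary fact without claiming it as new.

Let $Z_k$ be the zero set of a continuous $f_k\ge0$. The sets $Y_n=\bigcup_{j\ge n}Z_j$ are closed and form a locally finite sequence. Therefore
$$P_k=\bigcup_{n\ge1}\big(Y_n\cap\{f_k\ge1/n\}\big)$$
is closed, and it misses $Z_k$. Choose an open $V_k\supseteq Z_k$ whose closure misses $P_k$. Consider the countably many closed sets
$$S\setminus\bigcup_kV_k\qquad\text{and}\qquad\overline{V_k}\cap\{f_k\ge1/n\}\cap\bigcap_{j<n}\{f_j\ge1/m\}\quad(k\ge0,\ m,n\ge1).$$
Each misses every $Z_j$, since $\overline{V_k}\cap\{f_k\ge1/n\}$ misses $Y_n$. Together they cover $S\setminus\bigcup_kZ_k$.

**Step 2.** Let $F\subseteq\Theta\times R$ be closed and $G_\delta$. For closed $Q\subseteq R$, let $D(Q)$ be the projection of $F\cap(\Theta\times Q)$, which is closed.

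The space $R$ has a base of clopen sets. Call a clopen set *good* if $D(Q)$ is $G_\delta$ for each of its clopen subsets $Q$. Finite unions of good sets are good. Let $R_0$ be the union of all good sets. By compactness, every clopen subset of $R$ contained in $R_0$ is good. It suffices to show that $R_0=R$.

Otherwise the countable compact set $R\setminus R_0$ has an isolated point $y$. Choose a clopen neighbourhood $Q'$ of $y$ with $Q'\setminus\{y\}\subseteq R_0$. We show that $Q'$ is good, which is a contradiction.

Only clopen sets $Q\subseteq Q'$ that contain $y$ need attention. Take a decreasing base $Q=Q_0\supseteq Q_1\supseteq\cdots$ of clopen neighbourhoods of $y$. The sets $Z_k=D(Q_k\setminus Q_{k+1})$ are closed and $G_\delta$. So is $Z=D(\{y\})$, being a section of $F$. Moreover $D(Q)=Z\cup\bigcup_kZ_k$.

If $\theta\notin Z$, then $\theta\notin D(Q_n)$ for some $n$. Hence $(Z_k)$ is locally finite on $\Theta\setminus Z$. Write $\Theta\setminus Z$ as a countable union of closed subspaces of $\Theta$, and apply Step 1 in each. It follows that $\Theta\setminus D(Q)$ is $F_\sigma$. ∎

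### A.2. Proof of Proposition 1

Let $A=K\cup\{b\}$, in the notation of the proof of Theorem 2. For a node $\sigma$, let $K_\sigma$ be the clopen set of sequences in $K$ that begin with the word coding $\sigma$ in (2). Any two of these sets are nested or disjoint. For each $\varepsilon>0$, only finitely many have diameter above $\varepsilon$.

For a set $t$ of nodes, write $a\approx_t a'$ if $a=a'$ or if $a,a'\in K_\sigma$ for some $\sigma\notin t$. This is an equivalence relation.

Give the family of all sets of nodes its metrizable product topology. Then $\{(t,a,a'):a\approx_t a'\}$ is closed. Indeed, along a convergent sequence of such triples whose two limiting actions differ, a single $\sigma$ serves infinitely often, and it also serves for the limit. By metrizability the set is $G_\delta$.

Define $a\precsim_\theta a'$ if $a\in B_\theta$ or $a\approx_{\pi(\theta)}a'$. Then $\mathcal{CG}^*$ holds. Points of $B_\theta$ are $\approx_{\pi(\theta)}$-equivalent only to themselves, so $\mathcal P$ holds too.

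An action outside $B_\theta$ lies either in the countable set $K\setminus\omega^\omega$ or in some $K_\sigma$ with $\sigma\notin\pi(\theta)$. So there are countably many indifference classes. The actions in $B_\theta$ are still indifferent to $b$, and all others are strictly better. Equation (1) therefore gives the same contradiction. ∎

### A.3. Proof of Lemma 2

The recursion, the use of neighbourhoods that respect earlier separations, and the countable reflection argument follow Balogh (1996, 2003). We adapt them so that the reflected object is a tower over $T$.

**Step 1: the underlying set.** Let $\lambda=2^{\mathfrak c}$. There are functions $\ell_\nu:\lambda\to\omega$, for $\nu<\mathfrak c$, such that every function from a countable subset of $\lambda$ to $\omega$ is extended by $\ell_\nu$ for uncountably many $\nu$ (Engelking and Karłowicz, 1965).

To see this, identify $\lambda$ with the power set of $\mathfrak c$. Take a countable $S\subseteq\mathfrak c$ and a function $u$ from a countable family of subsets of $S$ to $\omega$. Send $\xi$ to $u(\xi\cap S)$ when this is defined, and to $0$ otherwise. There are $\mathfrak c$ pairs $(S,u)$, and any countably many subsets of $\mathfrak c$ have distinct traces on some countable $S$. List each resulting function uncountably often.

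Put
$$\Omega=\{z\in2^\omega:z_0=0,\ z_1=1\},\qquad\Theta=\mathfrak c\times T\times\Omega.$$
Define $\pi(\nu,t,z)=t$ and, for $\xi<\lambda$, $\delta_\xi(\nu,t,z)=z_{\ell_\nu(\xi)}$.

**Step 2: the topology.** Fix a countable base $\mathcal W$ of $T$ that contains $T$ and is closed under finite intersections. List all pairs of subsets of $\Theta$ in a sequence of length $\lambda$, each pair appearing cofinally often.

We define topologies $\mathcal T_\xi$ for $\xi\le\lambda$ and functions $\chi_\xi:\Theta\to2$ for $\xi<\lambda$ by recursion. Let $\mathcal T_\xi$ be generated by the cofinite sets, the sets $\pi^{-1}(W)$ with $W\in\mathcal W$, and the sets $\chi_\eta^{-1}(j)$ with $\eta<\xi$ and $j\in2$.

Let $(H_\xi^0,H_\xi^1)$ be the $\xi$th listed pair if its members are disjoint and $\mathcal T_\xi$-closed. Otherwise let it be $(\emptyset,\emptyset)$. Put $\chi_\xi=j$ on $H_\xi^j$, and $\chi_\xi=\delta_\xi$ elsewhere.

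Give $\Theta$ the topology $\mathcal T_\lambda$. It is $T_1$, and $\pi$ is continuous. Every open set is a union of at most $\mathfrak c$ basic sets, and $\lambda$ has cofinality greater than $\mathfrak c$. So any two disjoint closed sets are already closed at some stage below $\lambda$. A later $\chi_\xi$ separates them. Thus $\Theta$ is normal.

**Step 3: safe boxes.** A *box* is a triple $(W,c,S)$, where $W\in\mathcal W$, $c$ is a function from a finite subset of $\lambda$ to $2$, and $S\subseteq\Theta$ is finite. We also use the triple to denote the set
$$\{\theta\in\pi^{-1}(W)\setminus S:\ \chi_\xi(\theta)=c(\xi)\text{ for all }\xi\in\operatorname{dom}c\}.$$
The box is *safe* if $(W,c|\xi,S)$ misses $H_\xi^{1-c(\xi)}$ for every $\xi\in\operatorname{dom}c$. Safe boxes have two properties.

(a) *Every $\mathcal T_\xi$-neighbourhood of a point $\theta$ contains a safe box around $\theta$ with $\operatorname{dom}c\subseteq\xi$.*

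We argue by induction on $\xi$. The intersection of two safe boxes around $\theta$ is safe, and so is any box with $c=\emptyset$. It remains to treat a neighbourhood $\chi_\eta^{-1}(j)$ with $\eta<\xi$. Here $\theta$ lies outside the $\mathcal T_\eta$-closed set $H_\eta^{1-j}$. By induction, some safe box around $\theta$ with $\operatorname{dom}c\subseteq\eta$ misses that set. Adding the value $c(\eta)=j$ gives the required safe box.

(b) *Let $(W,c,S)$ be safe and let $\theta\in\pi^{-1}(W)\setminus S$. Suppose that, for each $\xi\in\operatorname{dom}c$, either $\chi_\xi(\theta)=c(\xi)$ or $\delta_\xi(\theta)=c(\xi)$. Then $\theta$ lies in the box.*

Go through $\operatorname{dom}c$ in increasing order. Once $\theta$ lies in $(W,c|\xi,S)$, it lies outside $H_\xi^{1-c(\xi)}$. Then $\delta_\xi(\theta)=c(\xi)$ implies $\chi_\xi(\theta)=c(\xi)$.

**Step 4: reduction to countably many stages.** Suppose that $\pi^{-1}(L)=\bigcup_mE_m$ with each $E_m$ closed.

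A *task* is a triple $(E,W,c)$ with $E\subseteq\Theta$ and $W,c$ as above. A *solution* is a safe box $(W,c',S)$ that misses $E$ and has $c\subseteq c'$. Its *remainder* is $\operatorname{dom}c'\setminus\operatorname{dom}c$. A task is *blocked* if some countable subset of $\lambda$ meets the remainder of every solution. Fix such a blocking set for each blocked task.

For $I\subseteq\lambda$, let $\mathcal E(I)$ consist of the sets $E_m$ and the sets $H_\xi^j$ with $\xi\in I$. An *$I$-task* is a task with $E\in\mathcal E(I)$ and $\operatorname{dom}c\subseteq I$. Closing off in countably many rounds gives a countable $I$ that contains the blocking set of every blocked $I$-task.

There are countably many unblocked $I$-tasks. Choose a solution for each in turn, with remainder disjoint from $I$ and from all earlier remainders. By Step 1, there is a $\nu<\mathfrak c$ such that:

- $\ell_\nu$ maps $I$ injectively into $\{2,3,\dots\}$;
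- for each chosen solution $(W,c',S)$, the function $\ell_\nu$ agrees with $c'$ on the remainder;
- $\Gamma=\{\nu\}\times T\times\Omega$ misses the finite set $S$ of each chosen solution.

Since $z_0=0$ and $z_1=1$ on $\Omega$, the function $\delta_\eta$ is constantly $c'(\eta)$ on $\Gamma$ for each $\eta$ in the remainder of a chosen solution.

**Claim 1.** *Let $\xi\le\lambda$, and let $E\in\mathcal E(I)$ be $\mathcal T_\xi$-closed. Then $\Gamma\setminus E$ is a union of sets $\Gamma\cap(W,c,\emptyset)$ with $\operatorname{dom}c\subseteq I\cap\xi$.*

*Proof.* Let $\theta\in\Gamma\setminus E$. By (a), some safe box $(W,c'',S'')$ contains $\theta$, misses $E$, and has $\operatorname{dom}c''\subseteq\xi$. Put $c=c''|I$. This box solves the $I$-task $(E,W,c)$ with a remainder that misses $I$. So the task is not blocked.

By (b) and the choice of $\nu$, the chosen solution of this task contains $\Gamma\cap(W,c,\emptyset)$. The latter set therefore misses $E$, and it contains $\theta$. ∎

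**Step 5: the tower.** Enumerate $I$ increasingly as $(\xi_i)_{i<\gamma}$. For $i\le\gamma$, define
$$\varphi_i:\Gamma\to T\times2^i,\qquad\varphi_i(\theta)=\big(\pi(\theta),(\chi_{\xi_k}(\theta))_{k<i}\big),$$
and let $X_i=\varphi_i(\Gamma)$. By Claim 1, $H_{\xi_i}^j\cap\Gamma=\varphi_i^{-1}(K_i^j)$ for closed subsets $K_i^0,K_i^1$ of $X_i$. These are disjoint because $\varphi_i$ maps onto $X_i$.

To verify Definition 1, it suffices to show that, for $(t,x)\in T\times2^i$,
$$(t,x)\in X_i\iff(t,x|k)\notin K_k^{1-x_k}\ \text{ for all }k<i.$$
The forward implication follows from the definition of $\chi_{\xi_k}$. For the converse, the first condition on $\nu$ provides $\theta\in\Gamma$ with $\pi(\theta)=t$ and $\delta_{\xi_k}(\theta)=x_k$ for all $k<i$. If $\varphi_k(\theta)=(t,x|k)$, then $\theta\notin H_{\xi_k}^{1-x_k}$, so $\chi_{\xi_k}(\theta)=x_k$. Induction gives $\varphi_i(\theta)=(t,x)$.

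Finally, Claim 1 with $\xi=\lambda$ gives closed sets $E_m'\subseteq X_\gamma$ with $E_m\cap\Gamma=\varphi_\gamma^{-1}(E_m')$. Their union is $L_\gamma$. ∎

### A.4. Proof of Lemma 3

Fix a tower. In ordinal arithmetic, put $\alpha_i=\omega^2\cdot(i+1)$ for $i\le\gamma$, and $\kappa=\alpha_\gamma+\omega^2$.

**Step 1: tagged trees.** A *tag* is an ordinal below $\kappa$ or the symbol $\infty$, which exceeds every ordinal. A function $p$ from a tree to tags is *graded* if, whenever $\tau$ is a child of $\sigma$ in its domain,
$$p(\tau)<p(\sigma)\quad\text{or}\quad p(\tau)=p(\sigma)\in\{0,\infty\}.$$

Let $Z$ be the set of graded functions $h$, defined on all nodes, with two further properties:

- for each $m$, the set $S_m(h)$ of nodes of length $m$ tagged $\infty$ is finite;
- every node tagged $\infty$ has a child tagged $\infty$.

The map $h\mapsto(h,(S_m(h))_m)$ identifies $Z$ with a closed subset of a countable product of discrete spaces. We give $Z$ this completely metrizable topology.

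Put $t_h=\{\sigma:h(\sigma)>0\}$. Since ordinals cannot decrease forever, the branches of $t_h$ are exactly the sequences tagged $\infty$ throughout. Thus $t_h\in T$, and every node tagged $\infty$ lies on a branch. In particular, $t_h\in L$ if and only if the root has an ordinal tag.

A *condition* is a graded function $p$ on a nonempty finite tree. Let $\operatorname{top}p$ be the set of nodes that $p$ tags $\infty$ and that have no child which $p$ tags $\infty$. Call $p$ *trim* if the nodes of $\operatorname{top}p$ have no children in $\operatorname{dom}p$. Define
$$\begin{aligned}
Z_p&=\{h\in Z:\ p\subseteq h,\ [t_h]\subseteq N(\operatorname{top}p)\},\\
W_p&=\{t\in T:\ t\cap\operatorname{dom}p=\{\sigma:p(\sigma)>0\},\ [t]\subseteq N(\operatorname{top}p)\}.
\end{aligned}$$
The set $W_p$ is open, and $h\in Z_p$ implies $t_h\in W_p$. The set $Z_p$ is open, because membership depends only on $h|\operatorname{dom}p$ and on $S_m(h)$ for one sufficiently large $m$. It is also nonempty. To see this, extend each node of $\operatorname{top}p$ by a branch that leaves $\operatorname{dom}p$ at once, tag these branches $\infty$, and tag all remaining new nodes $0$.

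An *approximation* of $h\in Z$ is its restriction $s$ to the nodes of length at most $m$ with entries below $n$, where $n$ is large enough that these nodes include $S_m(h)$. Then $s$ is trim, $\operatorname{top}s=S_m(h)$ and $h\in Z_s$. The domain of $s$ can be made to include any given finite set.

Every $h'\in Z_s$ has $S_k(h')=S_k(h)$ for $k\le m$. So the sets $Z_s$ form a neighbourhood base at $h$. Also, if $[t_h]\subseteq N(S)$ with $S$ finite, then $N(S_m(h))\subseteq N(S)$ for all large $m$. So the sets $W_s$ form a neighbourhood base at $t_h$. In particular, $h\mapsto t_h$ is continuous.

**Step 2: retagging.** For an ordinal $\alpha>0$, let $p^\alpha$ be the condition obtained from $p$ by replacing every tag that is at least $\alpha$ by $\infty$. Write $p\equiv_\alpha q$ if $p^\alpha=q^\alpha$. This relation implies the corresponding one for every smaller positive ordinal. The next claim is Steel's retagging argument, with added control over branches.

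**Claim 2.** *Let $\alpha>0$ and $\alpha+\omega\le\kappa$. Let $p,q,s$ be conditions with $p\equiv_{\alpha+\omega}q$ and $p\subseteq s$. There is a condition $s'\equiv_\alpha s$ with $Z_{s'}\subseteq Z_q$. If $q$ is trim and $p=\infty$ on $\operatorname{top}q$, we may also require $\operatorname{top}s'\subseteq\operatorname{top}s$.*

*Proof.* Let $n$ be the greatest length of a node in $\operatorname{dom}s$. Put $s'=q$ on $\operatorname{dom}q$. Call $\tau\in\operatorname{dom}s\setminus\operatorname{dom}q$ *new*, and let $\hat\tau$ be its longest initial segment in $\operatorname{dom}q$. Set
$$s'(\tau)=\begin{cases}
s(\tau)&\text{if }s(\tau)<\alpha\text{ or }q(\hat\tau)<\alpha+\omega,\\
\infty&\text{if }s(\tau)=\infty\text{ and }\hat\tau\in\operatorname{top}q,\\
\alpha+(n-|\tau|)&\text{otherwise.}
\end{cases}$$
The functions $s'$ and $s$ agree wherever either is below $\alpha$. We check that $s'$ is graded at a new node $\tau$ with parent $\sigma$.

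- If $q(\hat\tau)<\alpha+\omega$, then $q(\hat\tau)=s(\hat\tau)$. So $s'=s$ at both $\sigma$ and $\tau$, and neither tag is $\infty$.
- If $s(\tau)<\alpha$, then $s'(\tau)=s(\tau)$, while $s'(\sigma)$ equals $s(\sigma)$ or is at least $\alpha$.
- If the second line of the definition applies to $\tau$, then $s'(\sigma)=\infty$.
- If the third line applies, then $s'(\sigma)$ equals $s'(\tau)+1$ or is at least $\alpha+\omega$.

So $s'$ is a condition and $s'\equiv_\alpha s$. Each $\sigma\in\operatorname{top}s'$ either belongs to $\operatorname{top}q$, or is new with $s(\sigma)=\infty$ and $\hat\sigma\in\operatorname{top}q$. Since $q\subseteq s'$, this gives $Z_{s'}\subseteq Z_q$.

Under the additional hypotheses, each such $\sigma$ has $s(\sigma)=\infty$. A child $\tau$ of $\sigma$ with $s(\tau)=\infty$ would be new, with $\hat\tau\in\operatorname{top}q$. It would then have $s'(\tau)=\infty$, which is impossible. Thus $\sigma\in\operatorname{top}s$. ∎

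**Step 3: the inductive hypothesis.** We shall construct spaces $C_i\subseteq Z\times2^i$ for $i\le\gamma$, starting with $C_0=Z$. For a condition $p$ and a function $c$ from a finite subset of $i$ to $2$, write
$$[p,c]_i=\{(h,x)\in C_i:h\in Z_p,\ c\subseteq x\}.$$
These sets form a base of $C_i$. We require the following.

- **(C1)** $C_i$ is $G_\delta$ in $Z\times2^i$, and $(t_h,x)\in X_i$ for all $(h,x)\in C_i$.
- **(C2)** For $k<i$, restriction maps $C_i$ onto a dense subset of $C_k$.
- **(C3)** If $p\equiv_{\alpha_i}q$ and $[p,c]_i\ne\emptyset$, then $[q,c]_i\ne\emptyset$.

These hold for $i=0$. By (C1), $C_i$ is completely metrizable. For closed $E\subseteq X_i$, let $E^*=\{(h,x)\in C_i:(t_h,x)\in E\}$, which is closed in $C_i$.

**Claim 3.** *Assume (C1) and (C3) at $i$, and put $\beta=\alpha_i+\omega$. Let $E\subseteq X_i$ be closed, let $q$ be trim, and suppose that $[q,c]_i\subseteq E^*$. Then $E^*$ contains every $(h,x)\in C_i$ with $q^\beta\subseteq h$ and $c\subseteq x$.*

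*Proof.* Take any approximation $s\supseteq q^\beta$ of $h$ and any finite $e$ with $c\subseteq e\subseteq x$. Claim 2, with $p=q^\beta$, gives $s'\equiv_{\alpha_i}s$ with $Z_{s'}\subseteq Z_q$ and $\operatorname{top}s'\subseteq\operatorname{top}s$. In particular, $W_{s'}\subseteq W_s$.

Since $(h,x)\in[s,e]_i$, (C3) provides a point $(h',x')\in[s',e]_i\subseteq E^*$. Then $(t_{h'},x')\in E$, $t_{h'}\in W_s$ and $e\subseteq x'$. So every neighbourhood of $(t_h,x)$ meets the closed set $E$. ∎

**Step 4: successor stages.** Suppose that $C_i$ is constructed and $i<\gamma$. Put $\alpha=\alpha_i$ and $\beta=\alpha+\omega$, and omit the subscript on $[p,c]_i$.

For $j\in2$, let $O^j$ be the set of $(h,x)\in C_i$ that have a *witness*. This is a pair $(q,c)$ with $q$ trim such that
$$[q,c]\subseteq(K_i^j)^*,\qquad h|\operatorname{dom}q\equiv_\beta q,\qquad c\subseteq x.$$
The set $O^j$ is open. It contains the interior of $(K_i^j)^*$, because approximations are trim.

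The sets $O^0$ and $O^1$ are disjoint. Suppose that $(h,x)$ lay in both, with witnesses $(q_0,c_0)$ and $(q_1,c_1)$. Take an approximation $r$ of $h$ whose domain includes those of $q_0$ and $q_1$. By (C3), $[r^\beta,c_0\cup c_1]$ has a point. Since $r^\beta$ extends both $q_0^\beta$ and $q_1^\beta$, Claim 3 puts that point in $(K_i^0)^*\cap(K_i^1)^*$, which is empty.

Put $Y^j=\overline{O^j}\cup(K_i^j)^*$, with closure taken in $C_i$. Then $Y^j\setminus O^j$ is nowhere dense, since it lies in the union of the boundary of an open set and the boundary of a closed set. As $O^0$ and $O^1$ are disjoint, $Y^0\cap Y^1$ is nowhere dense too. Define
$$C_{i+1}=\big((C_i\setminus Y^1)\times\{0\}\big)\cup\big((C_i\setminus Y^0)\times\{1\}\big).$$
This set is open in $C_i\times2$, and (C1) and (C2) hold. When $i\notin\operatorname{dom}c$, (C3) follows from (C2) and the inductive hypothesis.

Since $\alpha_{i+1}\ge\alpha+\omega\cdot3$, the remaining case of (C3) follows from this statement:

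> If $p\equiv_{\alpha+\omega\cdot3}p'$ and $[p,c]\not\subseteq Y^j$, then $[p',c]\not\subseteq Y^j$.

To prove it, choose $s\supseteq p$ and $e\supseteq c$ such that $[s,e]$ is nonempty and misses $Y^j$. Claim 2 gives $s'\equiv_{\alpha+\omega\cdot2}s$ with $Z_{s'}\subseteq Z_{p'}$. By (C3), $[s',e]$ is a nonempty open subset of $[p',c]$.

Suppose that some $(h,x)\in[s',e]$ belongs to $O^j$, with witness $(q,d)$. Take an approximation $r\supseteq s'$ of $h$ whose domain includes that of $q$. Since $s'\equiv_{\beta+\omega}s$, Claim 2 gives $r'\equiv_\beta r$ with $Z_{r'}\subseteq Z_s$. By (C3), $[r',e\cup d]$ has a point. That point lies in $[s,e]$. It also lies in $O^j$, with the same witness $(q,d)$. This contradicts the choice of $[s,e]$.

Hence $[s',e]$ misses $O^j$. Since $Y^j\setminus O^j$ is nowhere dense, $[s',e]\not\subseteq Y^j$. This proves the statement.

**Step 5: limit stages.** For a limit ordinal $i\le\gamma$, let
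$$C_i=\{(h,x):(h,x|k)\in C_k\text{ for all }k<i\}.$$
Then (C1) holds. Property (C2) is the Mittag-Leffler theorem, whose proof we recall.

Take $k=k_0<k_1<\cdots$ cofinal in $i$. Choose complete metrics on the spaces $C_{k_n}$ under which the restriction maps do not increase distances. This is achieved by adding to each metric the pullback of the preceding one.

Given $y_0\in C_k$ and $\varepsilon>0$, choose successively $y_{n+1}\in C_{k_{n+1}}$ whose restriction is within $\varepsilon2^{-n}$ of $y_n$. At each fixed level, the restrictions of these points form a Cauchy sequence. The limits are compatible. They define a point of $C_i$ whose restriction is within $2\varepsilon$ of $y_0$.

For (C3), choose $k<i$ with $\operatorname{dom}c\subseteq k$. By (C2), $[p,c]_i$ is nonempty exactly when $[p,c]_k$ is, and likewise for $q$. Since $\alpha_k\le\alpha_i$, (C3) at $k$ applies.

**Step 6: conclusion.** Suppose that $L_\gamma=\bigcup_mE_m$ with each $E_m$ closed in $X_\gamma$. Put $\beta=\alpha_\gamma+\omega$. Let $p$ be the condition defined only at the root, with tag $\beta$.

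By (C2), $[p,\emptyset]_\gamma$ is a nonempty open subset of the completely metrizable space $C_\gamma$. All its points have $t_h\in L$, so the closed sets $E_m^*$ cover it. By the Baire category theorem, some $E_m^*$ contains a nonempty set $[q,c]_\gamma$, where $q$ is trim and tags the root $\beta$.

By (C3), $[q^\beta,c]_\gamma$ contains a point $(h,x)$. Claim 3 gives $(t_h,x)\in E_m\subseteq L_\gamma$. But $h$ tags the root $\infty$, so $t_h\notin L$. This is a contradiction. ∎
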